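\documentclass[12pt]{amsart}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[utf8]{inputenc}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\tv}{d_{\mathrm{TV}}}

\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\newtheorem*{thm*}{Theorem}
\newtheorem*{fact*}{Fact}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title[Tensor products and the XORSAT threshold]{The Poisson range of a tensor product of three or more random unitary matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

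\begin{document}

\begin{abstract}
Fix $d \geq 3$ and take the tensor product of $d$ independent Haar unitary matrices of size $n \times n$. We determine, to first order as $n \to \infty$, how long a window of its spectrum can be and still be close to a Poisson process in total variation. On a window of $cn$ mean spacings the distance tends to $0$ if $c < c_d^*$ and to $1$ if $c > c_d^*$, where $c_d^*/d$ is the satisfiability threshold of random $d$-XORSAT. For three matrices, $c_3^* = 2.7538\ldots$
\end{abstract}

\maketitle

\section{Introduction}

A quantum system made of $d$ parts which do not interact evolves by a tensor product $U_1 \otimes \ldots \otimes U_d$. When the parts are chaotic, the factors are commonly modelled by independent Haar distributed unitary matrices. The eigenvalues of each factor repel, but the product loses this repulsion. Tkocz, Smaczy\'nski, Ku\'s, Zeitouni and \.Zyczkowski \cite{TSKZZ} found Poisson local statistics for two large factors of equal size. Tkocz \cite{T} extended this to unequal sizes and sketched the argument for three factors.

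These results concern windows holding a bounded number of eigenvalues on average. They cannot extend to all windows, since the $n^d$ eigenvalues of a product of $n \times n$ matrices are functions of only $dn$ numbers. In this note we find where the Poisson description ends when $d \geq 3$. It is valid for all statistics at once on windows of length proportional to $n$. It then fails abruptly, before the length reaches $dn$, at a constant known from the theory of random linear equations.

The rest of this section fixes the notation and states the theorem. Section 2 contains the proofs, and Section 3 comments on the assumptions.

\subsection{Background and notation}

Let $U_1, \ldots, U_d$ be independent and Haar distributed on $U(n)$. Let $\Xi_n^{(1)} \otimes \ldots \otimes \Xi_n^{(d)} \subset [0,2\pi)$ be the set of eigenphases of their tensor product, and rescale it to unit mean spacing,
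\[ \Theta_n = \frac{n^d}{2\pi}\left( \Xi_n^{(1)} \otimes \ldots \otimes \Xi_n^{(d)} - \pi \right). \]
Let $\Pi$ be the Poisson process of intensity $1$ on $\R$. We study the total variation distance between the laws of the two processes on a window,
\[ \Delta_n(L) = \tv\left( \Theta_n \cap [0,L],\ \Pi \cap [0,L] \right). \]
It is nondecreasing in $L$. We write \emph{whp} for ``with probability tending to $1$''.

We regard a hypergraph $F$ as a set of edges and identify an edge $e$ with its indicator vector $\1_e$. Linear independence of edges and the rank $\rk F$ are meant over $\R$. The \emph{deficiency} of $F$ is $\df F = |F| - \rk F$. For $d \geq 3$ put
\begin{equation}\label{eq:cd}
c_d^* = \frac{s}{(1-\ee^{-s})^{d-1}}, \quad \textrm{where $s > 0$ solves} \quad \frac{s(1-\ee^{-s})}{1-\ee^{-s}-s\ee^{-s}} = d.
\end{equation}
Thus $c_3^* = 2.7538\ldots$ and $c_4^* = 3.9070\ldots$ The number $c_d^*/d$ is the critical ratio of equations to variables in \emph{random $d$-XORSAT}, a system of random linear equations modulo $2$ with $d$ variables in each. This is due to Dubois and Mandler \cite{DM} for $d = 3$, and to Dietzfelbinger et al.\ \cite{DGMMPR} and Pittel and Sorkin \cite{PS} in general. We use it in the following form (see \cite[Propositions 2, 3 and Corollary 1]{DGMMPR} and \cite[Theorem 16]{PS}).

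\begin{fact*}
Let $d \geq 3$ and take a uniformly random $d$-uniform hypergraph with $N \to \infty$ vertices and $(b+o(1))N/d$ edges. If $b < c_d^*$, then whp its edges are linearly independent modulo $2$, hence over $\R$. If $b > c_d^*$, then for some $\gamma > 0$ whp the edges of its $2$-core outnumber the vertices by at least $\gamma N$, hence its deficiency is at least $\gamma N$.
\end{fact*}

\subsection{Results}

Part (a) below limits how far the Poisson approximation can be extended, and part (b) shows that this limit is attained.

\begin{thm*}
Fix $d \geq 3$ and $c > 0$. Let $\Theta_n$ be the process of rescaled eigenphases of the tensor product of $d$ independent $n \times n$ Haar unitary matrices, and let $n \to \infty$.
\begin{enumerate}[(a)]
\item If $c > c_d^*$, then for some $\gamma > 0$ whp the points of $\Theta_n \cap [0,cn]$ satisfy at least $\gamma n$ independent homogeneous linear relations with integer coefficients. In particular, $\Delta_n(cn) \to 1$.
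\item If $c < c_d^*$, then $\Delta_n(cn) \to 0$.
\end{enumerate}
\end{thm*}

\begin{remark}[Consecutive spacings]
Let $0 < \theta_1 < \theta_2 < \ldots$ be the positive points of $\Theta_n$ and let $\theta_0 = 0$. A window $[0,c'n]$ holds $(c'+o(1))n$ points whp, as the proof of Lemma \ref{lem:def} shows. So the total variation distance between $(\theta_j - \theta_{j-1})_{j \leq cn}$ and a vector of independent standard exponential variables tends to $0$ for $c < c_d^*$ and to $1$ for $c > c_d^*$.
\end{remark}

\begin{remark}[Heuristic behind the theorem]
An eigenphase of the product is a sum of $d$ eigenphases of the factors, so it is an edge on $dn$ vertices. The window selects a hypergraph with about $cn$ edges which locally looks like a random one. A linear dependence between edges forces the same relation between points, and this explains (a).

Part (b) says that nothing else can be detected. The hypergraph is itself a function of the phases, so linear independence alone does not prove this. We show that a typical point can be moved across a sizeable part of the window while the other points stay fixed. This gives enough smoothness to replace the points by Poisson ones, a few at a time, as in Lindeberg's proof of the central limit theorem.
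\end{remark}

\begin{remark}[Earlier work]
The closest results are the fixed-window limits of \cite{TSKZZ, T}. Ranks of $0$--$1$ matrices already appear in \cite{TSKZZ}, in the treatment of many $2 \times 2$ factors, and extreme spacings of tensor products are studied in \cite{STKZ}. Bounds for the Poisson approximation of independent or locally dependent superpositions are given in \cite{CX, DV}. Irfan \cite{I} finds the leading total variation error on a fixed window for powers of one Haar matrix. We do not know of a published result on total variation in growing windows for tensor products.

The limits in \cite{TSKZZ, T} are stated for correlation functions. From order four on they should be read as statements about correlation measures, since the identity $(a+b)+(a'+b') = (a+b')+(a'+b)$ produces a small singular part. We prove the version that we need, \eqref{eq:star} below, directly.
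\end{remark}

\section{Proofs}

Constants denoted by $C$ or implied by $O(\cdot)$ may depend on $d$, $c$ and other fixed parameters, but not on $n$, which is assumed large.

We work on $\T = \R/\Z$. Let $V$ be a disjoint union of classes $V_1, \ldots, V_d$ of size $n$. Let $(x_v)_{v \in V_a}$ be the eigenphases of $U_a$ divided by $2\pi$, in random order. From now on an \emph{edge} has one vertex in each class, and a \emph{face} has one vertex in each of $V_1, \ldots, V_{d-1}$. For any vector indexed by vertices we write $x_S = \sum_{v \in S} x_v$. Put
\[ w = cn^{1-d}, \qquad \ell = \log n, \qquad D = n^{2/5}, \qquad \delta = Dw, \qquad \sigma = w/\ell. \]
After replacing $U_1$ by $-U_1$, the points of $\Theta_n \cap [0,cn]$ are the numbers $n^dx_e$ for the edges with $x_e \in [0,w]$. They are almost surely distinct.

We use a few standard properties of the eigenphases (see e.g.\ \cite{AGZ}). The $j$-th correlation function of one class is $\rho^{(j)}(u) = n^j\det[q_n(u_s-u_t)]_{s,t=1}^j$, where $q_n(u) = \sin(\pi nu)/(n\sin \pi u)$. We have $|q_n| \leq 1$ and $\int_\T q_n^2 = 1/n$. Expanding the determinant, and using Hadamard's inequality for positive semidefinite matrices, we get
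\begin{equation}\label{eq:corr}
1 - C_j\sum_{s<t} q_n^2(u_s-u_t) \leq n^{-j}\rho^{(j)}(u) \leq 1.
\end{equation}
Next, $\E|\tr U_a^k|^2 = \min(|k|,n)$ for $k \neq 0$. If $\eta_v$ are i.i.d.\ copies of a complex variable $\eta$, independent of $x$, then splitting off their mean gives
\begin{equation}\label{eq:trace}
\E\Big| \sum_{v \in V_a} \eta_v \ee^{2\pi ikx_v} \Big|^2 \leq n\,\E|\eta|^2, \qquad k \neq 0.
\end{equation}

Finally, we may add some noise to the phases. Let $h$ and $g$ be standard Gaussian vectors in $\R^V$, independent of each other and of $x$, and set
\[ y = x + \delta h, \qquad \xi = y + \sigma g. \]
The density of $x$ is $|\psi|^2$, where $\psi$ is a normalized product of Vandermonde determinants. All frequencies of this trigonometric polynomial have squared length at most $dn^3$. By Parseval's identity,
\[ \tv(x+sh, x) \leq \E\|\psi(\cdot - sh) - \psi\|_2 \leq Csn^{3/2}. \]
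As $\delta n^{3/2} = O(n^{-1/10})$ for $d \geq 3$, we obtain
\begin{equation}\label{eq:noise}
\tv(y,x) \to 0, \qquad \tv(\xi,x) \to 0.
\end{equation}

A \emph{pattern} is a fixed $d$-partite $d$-uniform hypergraph without isolated vertices. A \emph{placement} is an injective, class preserving map from its vertices to $V$. A pattern with $p$ vertices, $m$ edges and $k$ components satisfies $p \leq k+(d-1)m$. Equality holds exactly for \emph{forests}, that is, when the edges can be ordered so that each meets the union of the earlier ones in at most one vertex. A connected forest is a \emph{tree}.

\begin{lemma}\label{lem:count}
Let $F$ be a pattern with $p$ vertices and $k$ components. Let $\Psi\colon \T^F \to [0,1]$ be measurable and supported in a product of arcs of length $O(w)$. Then, uniformly in $\Psi$,
\[ \E\sum_{\textrm{placements } \iota} \Psi\big((x_{\iota(e)})_{e \in F}\big) = \1_{\{F \textrm{ is a forest}\}}\, n^p\int \Psi + O(n^{k-1}). \]
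\end{lemma}

\begin{proof}
The left side is the integral over $u \in \T^p$ of $\Psi((u_e)_{e \in F})$ against the product of the correlation functions of the classes. Under Lebesgue measure on $\T^p$, linearly independent integer forms are independent and uniform. By \eqref{eq:corr} the left side is therefore $O(n^{p-(d-1)\rk F})$.

A forest with $j \geq 1$ edges has at least $1+(d-1)j$ vertices, and the degrees sum to $dj$. So it has at least $2+(d-2)j$ vertices of degree one. Consequently, a combination of $j$ edges of a forest with nonzero coefficients has at least $d$ nonzero coordinates, and more than $d$ if $j \geq 2$.

If $F$ is a forest, it follows that the forms $u_e$, together with any one difference $u_v - u_{v'}$, are linearly independent. Now \eqref{eq:corr} and $\int q_n^2 = 1/n$ show that the left side is $(1+O(1/n))n^p\int\Psi$, and $n^p\int\Psi = O(n^k)$.

For other patterns it suffices to check that a connected $F$ has $p \leq 1+(d-1)\rk F$, with equality only for trees. Order its edges so that each one after the first meets an earlier one. The edges which bring a new vertex form an independent set $F'$, and $p \leq 1+(d-1)|F'| \leq 1+(d-1)\rk F$. In the case of equality $F'$ is a tree whose span contains every edge of $F$. By the second paragraph $F = F'$.
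\end{proof}

The lemma remains true if we add independent Gaussian noise to the phases in some of the classes. Indeed, the law of the noise on $\iota(F)$ does not depend on $\iota$, and fixing its value only translates $\Psi$. Apply this to patterns whose edges share a vertex of the last class, and use the exchangeability of $V_d$. For fixed $j$, each $v \in V_d$ and $\Psi$ as in the lemma, we get
\begin{equation}\label{eq:star}
\E\sum_{\substack{\textrm{distinct faces} \\ f_1, \ldots, f_j}} \Psi(y_{f_1}+x_v, \ldots, y_{f_j}+x_v) = n^{(d-1)j}\int\Psi + O(1/n).
\end{equation}
The same holds with $\xi_{f_i}$ in place of $y_{f_i}$.

\subsection{Proof of Theorem (a)}

Fix $b > 0$, let $J \subset \T$ be an arc of length $bn^{1-d}$, and let
\[ H = \{e : y_e \in J\}. \]
For part (b) we shall also need a slightly larger hypergraph. Fix $\vartheta \in [0,1]$. Give every vertex $v$ a \emph{twin} $v'$ in the same class, with phase $y_{v'} = x_v + \delta h_{v'}$, where the $h_{v'}$ are new independent standard Gaussians. Keep each twin independently with probability $\vartheta$. Let $H_\vartheta \supset H$ consist of the edges on the enlarged vertex set with $y_e \in J$. Thus $H_0 = H$.

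\begin{lemma}\label{lem:def}
Let $b' = (1+\vartheta)^{d-1}b$. If $b' < c_d^*$, then $\E\df H_\vartheta = o(n)$. If $b' > c_d^*$, then $\df H_\vartheta \geq \gamma n$ whp, for some $\gamma > 0$.
\end{lemma}

\begin{proof}
Let $F$ be a pattern with $p$ vertices, $m$ edges and $k$ components. Let $X_F$ count its class preserving embeddings into $H_\vartheta$. We claim that
\begin{equation}\label{eq:XF}
\E X_F = n^k\left( \1_{\{F \textrm{ is a forest}\}}(1+\vartheta)^pb^m + o(1) \right).
\end{equation}
An embedding followed by the map $v' \mapsto v$ gives a placement of a quotient pattern $\bar F$. We fix $\bar F$, the set of vertices sent to twins and the noise, and apply Lemma \ref{lem:count}. There are three cases.

If $\bar F = F$, we get the main term. If some vertices but no two edges are identified, then $\bar F$ has $m$ edges, fewer than $k+(d-1)m$ vertices and at most $k$ components. So it is not a forest with $k$ components, and it contributes $O(n^{k-1})$. If two edges are identified, their noises must agree to within $|J|$. This has probability $O(1/D)$, so the contribution is $O(n^k/D)$. This proves \eqref{eq:XF}.

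For connected $F$, the square $X_F^2$ is a sum of counts $X_{F'}$ over unions $F'$ of two copies of $F$, and only the disjoint union has two components. Hence $X_F/n$ converges in $L^2$. The limit is $(1+\vartheta)(b')^m$ for a tree and $0$ otherwise. A tree with $m$ edges can be divided into classes in $d\,((d-1)!)^m$ ways. So, ignoring the classes, it has $(1+o(1))N((d-1)!\,b')^m$ embeddings whp, where $N = \lfloor(1+\vartheta)dn\rfloor$. These are also the asymptotic counts of connected subhypergraphs in the uniformly random hypergraph with $N$ vertices and $\lfloor b'N/d \rfloor$ edges.

We pass from counts to ranks by an argument of L\"uck \cite{L}. In either model let $\Gamma = [\,|e \cap e'|\,]_{e,e'}$ be the Gram matrix of the edges. Each $\tr\Gamma^j$ is a fixed linear combination of counts of connected subhypergraphs. Thus $n^{-1}\tr\Gamma^j$ has the same limit in probability in both models. The nonzero eigenvalues of $\Gamma$ are those of the quadratic form $\sum_e u_e^2 \leq d\sum_v \deg(v)u_v^2$. Hence $\tr\Gamma^j \leq d^j\sum_v\deg(v)^j$ for $j \geq 1$. The degrees have Poisson moments in the limit, so the limiting moments of $\Gamma$ determine a measure. The eigenvalue counting measures of $\Gamma$, divided by $n$, converge weakly in probability to this measure in both models.

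The product of the nonzero eigenvalues of $\Gamma$ is a positive integer. So for $t < 1$ at most $\tr\Gamma/\log(1/t)$ of them lie in $(0,t]$. It follows that $n^{-1}\dim\ker\Gamma$ converges in probability to the atom of the limit measure at zero. Since $\dim\ker\Gamma$ is the deficiency, the Fact shows that this atom vanishes for $b' < c_d^*$ and is positive for $b' > c_d^*$. Expectations converge as well, because $|H_\vartheta|/n$ is bounded in $L^2$.
\end{proof}

Let $c > c_d^*$ and take $J = [0,w]$, $\vartheta = 0$. By Lemma \ref{lem:def} and \eqref{eq:noise}, the hypergraph $\{e : x_e \in [0,w]\}$ has deficiency at least $\gamma n$ whp. The integer vectors $(m_e)$ with $\sum m_e\1_e = 0$ then form a lattice of rank at least $\gamma n$. Regarding the $x_e$ as real numbers in $[0,w]$, we have $\sum m_ex_e \in \Z$ on this lattice. So $\sum m_ex_e = 0$ on a sublattice of rank at least $\gamma n-1$, which gives the relations after decreasing $\gamma$. The points of $\Pi$ are almost surely linearly independent over $\mathbb{Q}$. Therefore $\Delta_n(cn) \to 1$. \qed

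\subsection{Proof of Theorem (b)}

Let $c < c_d^*$. Choose $\varepsilon \in (0,1/2]$ such that $(1+2\varepsilon)(1+\varepsilon)^{d-1}c < c_d^*$, and define $H$ using
\[ J = [-\varepsilon w, (1+\varepsilon)w]. \]
By Lemma \ref{lem:def}, $\E\df H_\varepsilon = o(n)$. For $v \in V_d$ let $C_v = \{e \in H : v \in e\}$ be the \emph{cluster} of $v$. By \eqref{eq:star}, each moment of $|C_v|$ is bounded.

In Steps 1 and 2 we show that the edges of $H$ are linearly independent in a quantitative sense. Steps 3--5 derive the Poisson approximation from this.

\medskip
\noindent\textbf{Step 1. Small sets of edges.}

\begin{lemma}\label{lem:exp}
There is $\gamma_0 > 0$ such that whp every $F \subset H$ with $|F| \leq \gamma_0n$ covers at least $(\frac d2+\frac14)|F|$ vertices and is linearly independent. Moreover, whp all degrees in $H$ are at most $\ell$.
\end{lemma}

\begin{proof}
By \eqref{eq:noise} we may build $H$ from $x$ instead of $y$. By \eqref{eq:corr}, any $j$ given phases of one class have joint density at most $n^j(n-j)!/n! \leq \ee^j$. So a given set $F$ of $m$ edges satisfies
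\begin{equation}\label{eq:contain}
\p(F \subset H) \leq C^mn^{-(d-1)\rk F}.
\end{equation}
For fixed $1 \leq s \leq d$ and for $m \leq n$, the number of sets of $m$ edges covering at most $sm$ vertices is at most
\[ \binom{dn}{\lfloor sm\rfloor}\frac{(sm)^{dm}}{m!} \leq C^m(n/m)^{sm}m^{(d-1)m}. \]
The expected number of such subsets of $H$ with deficiency $i$ is thus at most
\begin{equation}\label{eq:union}
n^{(d-1)i}\left( C(m/n)^{d-1-s} \right)^m.
\end{equation}

A set of $j$ edges covering more than $dj/2$ vertices has a vertex of degree one. So a set is independent whenever all its subsets satisfy the asserted covering bound. Let $F$ be a minimal set violating that bound, with $m \leq \gamma_0n$ edges. Its proper subsets are independent.

If $F$ is independent too, we use \eqref{eq:union} with $i = 0$ and $s = \frac d2+\frac14$. Here $d-1-s \geq \frac14$, so the sum over $m \leq \gamma_0n$ tends to $0$ when $\gamma_0$ is small.

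Otherwise $F$ has deficiency one and no vertex of degree one, and we use $i = 1$ and $s = d/2$. A linear dependence between edges is an affine one, and no three distinct $0$--$1$ vectors are collinear, so $m \geq 4$. For $d \geq 4$ the sum of \eqref{eq:union} over $4 \leq m \leq \gamma_0n$ is $O(n^{3-d})$. For $d = 3$ the sum over $5 \leq m \leq \gamma_0n$ is $O(n^{-1/2})$.

There remains the dependent case with $d = 3$ and $m = 4$. Then $F$ has at most two vertices in each class, so its edges are four corners of a cube. Four pairwise nonadjacent corners form a regular tetrahedron and are affinely independent. Hence two edges of $F$ differ in one vertex only, and two phases of one class lie within $|J|$ of each other. The probability of this is at most
\[ Cn^2\int_0^{|J|}(1-q_n^2(u))\,\dd u \leq Cn^4|J|^3 = O(n^{-2}). \]

Finally, let $m = \lceil\ell\rceil$. By \eqref{eq:contain}, the expected number of independent sets of $m$ edges of $H$ with a common vertex is at most $dnC^m/m!$, which tends to $0$. As whp any $m$ edges of $H$ are independent, the bound on degrees follows.
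\end{proof}

\noindent\textbf{Step 2. Quantitative independence.} For $e \in F$ put
\[ K_e(F) = 1/\dist\big(\1_e,\ \spn\{\1_{e'} : e' \in F,\ e' \neq e\}\big) \in (0,\infty]. \]
Call $F$ \emph{regular} if its degrees are at most $\ell$ and
\[ \sum_{e \in F}K_e(F) \leq n\ell^2, \qquad \max_{e \in F}K_e(F) \leq n\ell^{-5}. \]
Subsets of a regular hypergraph are regular.

\begin{lemma}\label{lem:reg}
Whp $H$ is regular.
\end{lemma}

\begin{proof}
Write $K_e = K_e(H)$ and $B = \{e \in H : K_e > \ell\}$. We first show that $\E|B| = o(n)$. This is a sprinkling argument, of the kind used for random complexes in \cite{LiP}, with twins supplying the new edges.

For $v \in V_d$ let $C_v'$ be the set of edges $f \cup \{v'\}$, with $f$ a face of original vertices, whose phase lies in $J$. It is defined whether or not $v'$ is kept. Fix an integer $R$. Call $v$ \emph{bad} if $|C_v'| \leq R$ and some $e \in C_v'$ has $K_e((H \setminus C_v) \cup C_v') > \ell$. Exchanging $h_v$ and $h_{v'}$ shows that
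\begin{equation}\label{eq:exch}
\p(v \textrm{ is bad}) = \p(|C_v| \leq R,\ C_v \cap B \neq \emptyset).
\end{equation}

List the edges of $H$, and after them the sets $C_v'$ of the kept twins one by one, each in uniformly random order. All these edges belong to $H_\varepsilon$. The \emph{height} of an edge is its distance from the span of its predecessors. At most $\df H_\varepsilon$ heights vanish. The squares of the others are at most $d$, and their product is a Gram determinant, hence a positive integer. So the number of heights below $1/\ell$ is at most
\[ \df H_\varepsilon + |H_\varepsilon|\frac{\log d}{2\log\ell}, \]
which has expectation $o(n)$.

Given that $v$ is bad, with probability at least $\varepsilon/R$ its twin is kept and the last edge of $C_v'$ has height below $1/\ell$. So the expected number of bad vertices is $o(n)$. By \eqref{eq:exch},
\[ \E|B| \leq R\cdot o(n) + \sum_v\E\left[|C_v|;\ |C_v| > R\right] \leq R\cdot o(n) + Cn/R. \]
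As $R$ is arbitrary, $\E|B| = o(n)$.

We may now assume that $|B| \leq \gamma_0n$, that $|H| \leq Cn$ and that the conclusions of Lemma \ref{lem:exp} hold. An edge taking part in a linear dependence has $K_e = \infty$ and so lies in $B$. But $B$ is independent, hence so is $H$.

Let $(u^e)_{e \in H}$ be the basis of the span of $H$ dual to $(\1_e)_{e \in H}$. Then $\|u^e\| = K_e$. For a vertex $v$, the sum $\sum_{e \ni v}u^e$ is the orthogonal projection of $\1_{\{v\}}$ onto this span, so it has norm at most $1$. Therefore
\begin{equation}\label{eq:vertex}
K_e \leq 1 + \sum_{e' \ni v,\ e' \neq e}K_{e'} \qquad \textrm{for all } v \in e.
\end{equation}

We combine this with expansion through a weighted form of the $\ell^1$ argument of \cite{BGIKS}. Let $\omega_e > 0$ be weights such that $\omega_e \leq (1+\frac1{4d})\omega_{e'}$ whenever $e$ meets $e'$. Order $B$ by decreasing $\omega_eK_e$. For $v$ covered by $B$ let $e(v)$ be the first edge containing $v$. Put
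\[ S = \sum_v\omega_{e(v)}K_{e(v)}, \qquad S_B = \sum_{e \in B}\omega_eK_e, \qquad \bar\omega = \sum_{e \in H}\omega_e. \]
The first $j$ edges cover at least $(\frac d2+\frac14)j$ vertices, so summation by parts gives $2S \geq (d+\frac12)S_B$. Now multiply \eqref{eq:vertex} for $e = e(v)$ by $\omega_{e(v)}$ and sum over $v$. Since $K_e \leq \ell$ outside $B$, we get
\[ S \leq d\bar\omega + \left(1+\tfrac1{4d}\right)(dS_B - S + d\ell\bar\omega). \]
Hence $(d+\frac12)S_B \leq 2S \leq (d+\frac14)S_B + C\ell\bar\omega$, and so
\[ \sum_{e \in H}\omega_eK_e \leq C\ell\bar\omega. \]

Constant weights give $\sum K_e \leq Cn\ell$. Next fix $e_0$, let $j = \lfloor\sqrt\ell\rfloor$, and let $r(e)$ be the distance from $e_0$ to $e$ in the intersection graph of $H$. At most $(d\ell)^j = n^{o(1)}$ edges have $r(e) \leq j$. The weights $\omega_e = (1+\frac1{4d})^{-\min(r(e),j)}$ give
\[ K_{e_0} \leq C\ell\left( n^{o(1)} + n\left(1+\tfrac1{4d}\right)^{-j} \right) \leq n\ell^{-5}. \qedhere \]
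\end{proof}

\noindent\textbf{Step 3. One cluster.} We rescale the window to $[0,1]$ and write superposition as a sum. Let $\Po_\lambda$ be the law of the Poisson process of intensity $\lambda$ on $[0,1]$. For $v \in V_d$ set
\[ \tilde Z_v = \{\xi_e/w : e \ni v,\ \xi_e \in [0,w]\}. \]
By \eqref{eq:noise}, it is enough to show that the law of $\sum_v\tilde Z_v$ is within $o(1)$ of $\Po_{cn}$.

Let $\F$ be generated by $x$ and the $h_u$ with $u \notin V_d$. Let $S_r^v$ be the $r$-th correlation (factorial moment) measure of $\tilde Z_v$ given $\F$ and $g$, so that only $h_v$ is averaged. We identify a measure with its density when it has one. Let $\kappa$ be the density of $\delta h_v$ on $\T$. Then
\[ S_1^v(s) = w\sum_{\textrm{faces } f}\kappa(\xi_f+x_v+\sigma g_v-ws). \]
We compare this function with the $\F$-measurable constant
\[ \lambda_v = w\sum_{\textrm{faces } f}\kappa(y_f+x_v). \]
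Divide $[0,1]^2$ into $N^2$ equal squares, where now $N = \lceil n^{1/20}\rceil$. Let $T$ send a measure to the density which is constant on each square and gives it the same mass.

\begin{lemma}\label{lem:cluster}
We have $\E(\lambda_v-c)^2 \leq C/D$ and $\E(\sum_v\lambda_v-cn)^2 \leq Cn/D$. Moreover,
\[ \E\|S_1^v-\lambda_v\|_2 \leq Cn^{-3/5}, \qquad \E\|TS_2^v-\lambda_v^2\|_2 \leq Cn^{-1/10}. \]
\end{lemma}

\begin{proof}
Expand $\kappa$ in a Fourier series. We have $\sum_k\hat\kappa(k)^2 \leq C/\delta$ and $\sum_kk^2\hat\kappa(k)^2 \leq C/\delta^3$. The zero frequency contributes $c$ both to $\lambda_v$ and to $S_1^v$. Different frequencies give orthogonal terms, by the rotation invariance of the last class. The sum of $\ee^{2\pi iky_f}$ over faces is a product of $d-1$ independent sums of the form \eqref{eq:trace}. Hence the two variances are at most $Cw^2n^{d-1}/\delta$ and $Cw^2n^d/\delta$, as claimed.

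By \eqref{eq:trace} we also have
\[ \E\Big|\sum_{u \in V_a}\big(\ee^{2\pi ik\xi_u}-\ee^{2\pi iky_u}\big)\Big|^2 \leq Cnk^2w^2, \]
and clearly $\E|\ee^{2\pi ik(\sigma g_v-ws)}-1|^2 \leq Ck^2w^2$ for $s \in [0,1]$. Changing one factor at a time, we obtain
\[ \E(S_1^v(s)-\lambda_v)^2 \leq Cw^4n^{d-1}\sum_kk^2\hat\kappa(k)^2 \leq CD^{-3} = Cn^{-6/5}. \]

Let $A$ be one of the squares. By \eqref{eq:star}, $\E S_2^v(A) = c^2|A|+O(1/n)$. To compute the second moment, use two independent copies of $h_v$. They select two arcs of length $w$, and we count a pair of the points $\xi_f+x_v$ in each. If the arcs are disjoint, the four faces are distinct, and \eqref{eq:star} gives $c^4|A|^2+O(1/n)$. The arcs meet with probability $O(1/D)$, and then \eqref{eq:star} with $j \leq 4$ gives $O(1)$. Thus $\E(S_2^v(A)-c^2|A|)^2 \leq C/D$, and
\[ \E\|TS_2^v-c^2\|_2^2 = N^2\sum_A\E(S_2^v(A)-c^2|A|)^2 \leq CN^4/D \leq Cn^{-1/5}. \]
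It remains to note that $\E|\lambda_v^2-c^2| \leq CD^{-1/2}$.
\end{proof}

For $e \in H$ regard $y_e \in J$ as a real number, and put
\[ z_e = y_e/w + g_e/\ell, \qquad Z_v = \{z_e : e \in C_v\} \cap [0,1]. \]
Let $\Omega$ be the event that $\max_u|g_u| \leq \varepsilon\ell/d$. On $\Omega$ we have $Z_v = \tilde Z_v$ for all $v$. The probability of $\Omega^c$ decays faster than any power of $n$.

\medskip
\noindent\textbf{Step 4. Splitting off a Poisson process.} For $v \in V_d$ write $y_v = x_v+wt_v$. Given $\F$, the $t_v$ are independent with the $N(0,D^2)$ density $\varphi$. The cluster $C_v$ is determined by $\F$ and $t_v$.

Consider the blocks $I = [3k,3k+3)$, where $k \in \Z$ and $|k| \leq D\ell$. Call $I$ \emph{simple} for $v$ if exactly one face $f$ has $y_f+x_v+3kw \in [-4w,2w]$, and this point lies in $[-w,-w/2]$. This event belongs to $\F$. If $t_v$ is uniform on a simple block, only one edge $e$ can enter $C_v$. Its rescaled phase $y_e/w$ is uniform on an interval of length $3$ containing $[-\frac12,\frac32]$. So for every $g$ in $\Omega$ the configuration $Z_v$ has the same law $\nu$: it is one uniform point with probability $1/3$, and empty otherwise.

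By \eqref{eq:star} and the method of moments, the numbers of points $y_f+x_v$ in finitely many disjoint arcs of length $O(w)$ are asymptotically independent Poisson variables, uniformly in the positions of the arcs. So a block is simple with probability $\beta+o(1)$, where $\beta = \frac c2\ee^{-6c}$. Two blocks with $|k-k'| \geq 3$ are both simple with probability $\beta^2+o(1)$. The weights $3\inf_I\varphi$ are $O(1/D)$ and sum to $1-o(1)$. By Chebyshev's inequality,
\[ \beta_v = \sum_{I \textrm{ simple for } v}3\inf_I\varphi \longrightarrow \beta \quad \textrm{in probability.} \]

Fix $\alpha \in (0,\beta/2]$ so small that $\Po_\lambda \geq \alpha\nu$ for all $\lambda \in [c/2,2c]$. Note that $\alpha \leq 1/2$. Let $\alpha_v = \alpha$ if $\beta_v \geq \alpha$ and $\lambda_v \in [c/2,2c]$, and let $\alpha_v = 0$ otherwise. We then have $\F$-measurable decompositions into probability laws,
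\begin{equation}\label{eq:split}
\varphi = \alpha_v\chi_v+(1-\alpha_v)\varphi_v, \qquad \Po_{\lambda_v} = \alpha_v\nu+(1-\alpha_v)\pi_v,
\end{equation}
where $\chi_v$, needed only if $\alpha_v > 0$, is a mixture of uniform laws on simple blocks.

Given $\F$, \emph{mark} each $v \in V_d$ independently with probability $\alpha_v$. Draw $t_v$ from $\chi_v$ if $v$ is marked and from $\varphi_v$ if not. We do all this independently of $g$, so the joint law of $x$, $h$ and $g$ is unchanged. Let $\F_0$ be generated by $\F$ and the marks, and let $M$ be the number of marked vertices. By Lemma \ref{lem:cluster} and the convergence of $\beta_v$, the event
\[ \Omega_0 = \left\{ M \geq \alpha n/2,\ \max_v\lambda_v \leq n^{1/3} \right\} \in \F_0 \]
holds whp.

Given $\F_0$, let $Y_v$ have law $\pi_v$, let $W$ be a sum of $M$ independent configurations with law $\nu$, and let $W_0$ have law $\Po_\Lambda$, where $\Lambda = 2M/9$. Take them conditionally independent of each other and of everything else. Write $\sum'$ for sums over unmarked vertices.

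By construction, the law of $\sum_v\tilde Z_v$ is within $o(1)$ of that of $\sum'Z_v+W$. By \eqref{eq:split}, given $\F$ the process $\sum'Y_v+W$ is Poisson with intensity $\sum_v\lambda_v$. By Lemma \ref{lem:cluster} this intensity is $cn+o(\sqrt n)$ in probability, so the law of $\sum'Y_v+W$ is within $o(1)$ of $\Po_{cn}$.

The number of points of $W$ is binomial with mean $M/3$ and variance $\Lambda$. By the local limit theorem, uniformly on $\Omega_0$ we may replace $W$, at a cost $o(1)$ in total variation, by $W_0$ plus $\lfloor M/9\rfloor$ independent uniform points. Adding the same independent points to two processes does not increase their distance. So it remains to prove that
\begin{equation}\label{eq:goal}
\E\left[ \tv\left( {\sum}'Z_v+W_0,\ {\sum}'Y_v+W_0 \ \Big|\ \F_0 \right);\ \Omega_0 \right] \longrightarrow 0,
\end{equation}
where the distance is taken between the conditional laws.

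\medskip
\noindent\textbf{Step 5. Replacing the clusters.} The process $W_0$ damps the effect of each replacement, through the following consequence of the chaos expansion.

\begin{lemma}\label{lem:smooth}
Let $\mu$ be a signed measure on finite configurations $\zeta$ in $[0,1]$ with $\int 2^{|\zeta|}\dd|\mu| < \infty$. Suppose that its correlation measures have densities $\rho_r \in L^2([0,1]^r)$, and let $\rho_0$ be its total mass. Then, in the total variation norm,
\[ \|\mu * \Po_\Lambda\| \leq \sum_{r \geq 0}\Lambda^{-r/2}\|\rho_r\|_2. \]
\end{lemma}

\begin{proof}
Assume that the sum is finite. Let $I_r$ be the multiple Wiener--It\^o integrals for $\Po_\Lambda$ (see \cite[Chapters 12 and 18]{LaP}). Integrals of different orders are orthogonal, and $\E I_r(u)I_r(u') = r!\Lambda^r\int uu'$ for symmetric $u$, $u'$. For measurable $u\colon [0,1] \to [-1,0]$ we have
\[ \prod_{s \in \zeta}(1+u(s)) = \ee^{\Lambda\int u}\sum_r\frac{I_r(u^{\otimes r})}{r!}. \]
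Put $X = \sum_rI_r(\rho_r)/(r!\Lambda^r)$. The integral of the displayed product against either $X\,\dd\Po_\Lambda$ or $\mu * \Po_\Lambda$ equals $\ee^{\Lambda\int u}\sum_r\frac1{r!}\int\rho_ru^{\otimes r}$. The two measures have the same generating functional, so they coincide. Finally, $(\E|X|)^2 \leq \E X^2 = \sum_r\|\rho_r\|_2^2/(r!\Lambda^r)$.
\end{proof}

Identify $V_d$ with $\{1, \ldots, n\}$. Let $H^v$ be the union of the clusters $C_u$ over unmarked $u \leq v$, and let $G_v$ be the event that $H^v$ is regular. These events decrease, $G_0$ is sure, and $\p(G_n) \to 1$ by Lemma \ref{lem:reg}. Let $\F_v$ be generated by $\F_0$, the $t_u$ with $u \leq v$, and the $g_e$ with $e \in H^v$. Define
\[ Q_v = \p\Big( G_v \cap \Big\{ \sideset{}{'}\sum_{u \leq v}Z_u + \sideset{}{'}\sum_{u > v}Y_u + W_0 \in \cdot\, \Big\} \ \Big|\ \F_0 \Big). \]
Then $Q_0$ is the second law in \eqref{eq:goal}, and $Q_n$ differs from the first by $\p(G_n^c \mid \F_0)$ in norm. If $v$ is marked, $Q_v = Q_{v-1}$. If it is not, put
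\[ \mu_v = \p\big(G_v \cap \{Z_v \in \cdot\,\} \mid \F_{v-1}\big). \]
Conditioning on $\F_{v-1}$ gives
\[ \|Q_v-Q_{v-1}\| \leq \E\big[ \1_{G_{v-1}}\|(\mu_v-\pi_v) * \Po_\Lambda\| \ \big|\ \F_0 \big]. \]

Let $\rho_r^v$ and $\bar\rho_r^v$ be the correlation measures of $\mu_v$ and $\pi_v$. By \eqref{eq:split} the $\bar\rho_r^v$ have constant densities, at most $2\lambda_v^r$. We shall see in a moment that the $\rho_r^v$ have square integrable densities. Write $\E_v$ for the expectation restricted to $\Omega_0 \cap G_{v-1} \cap \{v \textrm{ is unmarked}\}$. Since $\Lambda \geq \alpha n/9$ on $\Omega_0$, Lemma \ref{lem:smooth} reduces \eqref{eq:goal} to
\begin{equation}\label{eq:Er}
\sum_{r \geq 0}E_r \longrightarrow 0, \qquad E_r = (\alpha n/9)^{-r/2}\sum_v\E_v\|\rho_r^v-\bar\rho_r^v\|_2.
\end{equation}

\smallskip
\noindent\emph{Smoothness of a cluster.} Let $v$ be unmarked. Given $\F_{v-1}$ and $t_v$, the vector $(z_e)_{e \in C_v}$ is Gaussian with covariance $\Sigma = \ell^{-2}[\langle P\1_e,P\1_{e'}\rangle]$, where $P$ projects onto the orthogonal complement of the span of $H^{v-1}$. The vertex $v$ does not occur in $H^{v-1}$, so the diagonal entries of $\Sigma$ are at least $\ell^{-2}$.

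On $G_v$ put $k_v = \ell\sum_{e \in C_v}K_e(H^v)$. Put $k_v = 0$ off $G_v$ and for marked $v$. By the definition of $K_e$, real coefficients $a_e$ satisfy $|a_e| \leq K_e(H^v)\|P\sum_{e' \in C_v}a_{e'}\1_{e'}\|$. So on $G_v$ all eigenvalues of $\Sigma$ are at least $k_v^{-2}$. The same is true of an $r \times r$ principal submatrix $\Sigma'$, whose largest eigenvalue is moreover at least $\ell^{-2}$. A Gaussian density $\Phi$ with covariance $\Sigma'$ has $\|\Phi\|_2^2 = \det(4\pi\Sigma')^{-1/2}$ and $\|\nabla\Phi\|_2^2 = \frac12\tr(\Sigma'^{-1})\|\Phi\|_2^2$. Hence on $G_v$ the conditional joint density $\Phi$ of any $r$ of the $z_e$, $e \in C_v$, satisfies
\begin{equation}\label{eq:gauss}
\|\Phi\|_2^2 \leq \ell k_v^{r-1}, \qquad \|\nabla\Phi\|_2^2 \leq \tfrac r2k_v^2\|\Phi\|_2^2.
\end{equation}
For $r = 1$ the bound $\|\Phi\|_2^2 \leq \ell$ holds off $G_v$ as well. The measure $\rho_r^v$ is obtained by summing at most $\ell^r$ such densities, restricting them to $[0,1]^r$, and integrating over those $t_v$ for which $G_v$ holds.

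The numbers $K_e(H^v)$ increase with $v$. Applying regularity to the last regular $H^v$, we get
\begin{equation}\label{eq:kv}
\sum_vk_v \leq n\ell^3, \qquad \max_vk_v \leq n\ell^{-3}.
\end{equation}

\smallskip
\noindent\emph{The terms $r = 0$ and $r \geq 3$.} We have $E_0 \leq \sum_v\p(G_{v-1} \setminus G_v) = \p(G_n^c)$, which tends to $0$. For $r \geq 3$, \eqref{eq:gauss} gives
\[ E_r \leq (\alpha n/9)^{-r/2}\sum_v\E_v\left[ \ell^{r+1/2}k_v^{(r-1)/2} + 2\lambda_v^r \right]. \]
We sum over $r$ inside the expectation. Both series are geometric, and their ratios are uniformly $o(1)$ by \eqref{eq:kv} and the definition of $\Omega_0$. Therefore
\[ \sum_{r \geq 3}E_r \leq Cn^{-3/2}\Big( \ell^{7/2}\cdot n\ell^3 + n^{1/3}\sum_v\E\lambda_v^2 \Big) = O(n^{-1/6}). \]

\smallskip
\noindent\emph{The terms $r = 1$ and $r = 2$.} Let $R_r^v$ be the $r$-th correlation measure of $Z_v$ given $\F$ and $g$, when $t_v$ is drawn from $\varphi_v$. The contributions of $\nu$ to the two decompositions in \eqref{eq:split} cancel, so on $\Omega$
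\[ (1-\alpha_v)(R_r^v-\bar\rho_r^v) = S_r^v-\lambda_v^r. \]
Since $\varphi_v \leq 2\varphi$, the quantities $\|R_1^v\|_2$, $\|TR_2^v\|_2$ and $\lambda_v$ are always bounded by a power of $n$. So $\Omega^c$ is negligible, and Lemma \ref{lem:cluster} yields
\begin{equation}\label{eq:R}
\E\|R_1^v-\bar\rho_1^v\|_2 \leq Cn^{-3/5}, \qquad \E\|TR_2^v-\bar\rho_2^v\|_2 \leq Cn^{-1/10}.
\end{equation}
For unmarked $v$, given $\F_{v-1}$, the variable $t_v$ has density $\varphi_v$ and is independent of $g$. Hence
\begin{equation}\label{eq:decomp}
\rho_r^v-\bar\rho_r^v = \E[R_r^v-\bar\rho_r^v \mid \F_{v-1}] - \hat\rho_r^v,
\end{equation}
where $\hat\rho_r^v$ is the correlation measure of $\p(G_v^c \cap \{Z_v \in \cdot\,\} \mid \F_{v-1})$.

The event $G_{v-1} \setminus G_v$ occurs for at most one $v$, and $\E\max_v|C_v|^4 \leq Cn$. We use the bound $\|\Phi\|_2^2 \leq \ell$ for $r = 1$, and for $r = 2$ the fact that $\|T\rho\|_2$ is at most $N$ times the mass of $\rho$. This gives
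\begin{align*}
\sum_v\E_v\|\hat\rho_1^v\|_2 &\leq \ell^{1/2}\,\E\max_v|C_v| \leq C\ell^{1/2}n^{1/4}, \\
\sum_v\E_v\|T\hat\rho_2^v\|_2 &\leq N\,\E\max_v|C_v|^2 \leq CNn^{1/2}.
\end{align*}
By \eqref{eq:R}, \eqref{eq:decomp} and Jensen's inequality,
\[ E_1 \leq Cn^{-1/2}\left( n^{2/5}+\ell^{1/2}n^{1/4} \right) \longrightarrow 0. \]

For $r = 2$ the same estimates control $T\rho_2^v-\bar\rho_2^v$, and only $\rho_2^v-T\rho_2^v$ is left. The operator $T$ is an orthogonal projection in $L^2([0,1]^2)$. Combining this with the Poincar\'e inequality on each square and with \eqref{eq:gauss}, we find that on $G_v$
\[ \|\Phi-T\Phi\|_{L^2([0,1]^2)} \leq C(\ell k_v)^{1/2}\min(1,k_v/N) \leq C\ell^{1/2}k_vN^{-1/2}. \]
There are at most $\ell^2$ pairs in the cluster, so \eqref{eq:kv} gives
\[ \sum_v\E_v\|\rho_2^v-T\rho_2^v\|_2 \leq Cn\ell^{11/2}N^{-1/2}. \]
Altogether,
\[ E_2 \leq C\left( n^{-1/10}+Nn^{-1/2}+\ell^{11/2}N^{-1/2} \right) \longrightarrow 0. \]
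This proves \eqref{eq:Er}, hence \eqref{eq:goal} and part (b). \qed

\section{Concluding remarks}

For $d = 3$ the repulsion within the factors was used in Lemma \ref{lem:exp}, and part (b) is false without it. Suppose that all $3n$ phases are independent and uniform, and let $c > 0$ be arbitrary. Since $w = cn^{-2}$, with probability bounded away from zero two phases $x_u$, $x_{u'}$ of the third class lie within $w/4$ of each other. Given the third class, with probability bounded away from zero two faces $f$, $f'$ have $x_f+x_u$ and $x_{f'}+x_u$ in $[w/4,3w/4]$. The four resulting points lie in the window and satisfy an integer relation, so the distance to the Poisson process does not tend to zero. In this sense three Haar factors give a more Poissonian spectrum than three factors with independent eigenvalues.

The assumption $d \geq 3$ enters in several places. In particular, we need a noise level $\delta$ much larger than the window $w$ and much smaller than $n^{-3/2}$, and for two factors there is none. We have not treated factors of unequal sizes or the critical value $c = c_d^*$. It would be interesting to know whether $\Delta_n(L)$ passes from $0$ to $1$ over a range of $L$ of order $\sqrt n$, which is the size of the fluctuations of the number of points in the window.

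\end{document}
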